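# Limiting Distributions for the Penalized Matrix Normal Mixture Model in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heo and Baek stated limiting distributions for the lasso-penalized likelihood estimator of a mixture of $p\times q$ matrix normal distributions, with $p$ and $q$ fixed. We let the number $d$ of parameters grow with the sample size $n$, and we study the global maximizer over the unrestricted parameter space. We assume a fixed, known number of components, weights and pairwise Hellinger distances bounded below, polynomial bounds on the true parameters and tuning constants, and a penalty that is $o(n)$ at the truth. If $d\log^4 n=O(n)$ and the penalty is at most of the usual root-$n$ size, the rescaled error is within $O_P(d/\sqrt n)$ of the solution of one Gaussian lasso problem that couples all clusters. An example shows that the resulting condition $d=o(n^{1/2})$ cannot be relaxed. If the penalty is asymptotically negligible, every linear functional is asymptotically normal with the inverse Fisher variance when $d=o(n^{3/4})$ and $d^2=o(npq)$. The last condition cannot be dropped. Our limit also corrects the fixed-dimensional formula.

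**Keywords:** matrix normal distribution; finite mixture; penalized likelihood; limiting distribution; diverging dimension

## 1. Introduction

Finite mixtures of matrix normal distributions [1] cluster $p\times q$ observations without vectorizing them. Ref. [2] penalized the mean matrices and proved that a root-$n$ consistent local maximizer exists. Heo and Baek [3] added lasso penalties on the row and column precision matrices; see [4] for related penalties.

Theorem 1 of [3] describes the limit of each rescaled estimator as the minimizer of a penalized Gaussian quadratic function, in the manner of [5,6]. It keeps $p$ and $q$ fixed, although the model is intended for large images. Its proof also holds the posterior membership probabilities and the other parameter blocks fixed. As Section 3.1 shows, the stated limit is not in general that of the penalized likelihood estimator.

In fixed dimension, Ref. [7] proved consistency and asymptotic normality for multivariate normal mixtures, using a penalty to prevent degenerate covariances. In high dimension, Refs. [8,9] analyzed suitably initialized EM-type algorithms for tensor normal mixtures under sparsity. Their results allow more parameters than observations, but they are error bounds rather than limit laws. Ref. [10] gave inference after high-dimensional EM; its Gaussian mixture example has two symmetric components and a known spherical covariance.

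For exponential families and regular M-estimators with $d$ parameters, Refs. [11,12] obtain normal limits when $d^2/n\to0$, up to a logarithm. Ref. [13] approximates convex penalized regression estimators by solutions of penalized quadratic problems. Our first theorem has this form, for a likelihood that is neither log-concave nor bounded. We know of no earlier limit law for matrix normal mixtures in growing dimension.

Under conditions (C1) and (C2) of Section 2.2, which are the assumptions listed in the abstract, our contributions are the following.

1. For $d\log^4n=O(n)$, the global penalized estimator exists and is consistent. No initial value or constraint on the fitted eigenvalues is needed. The components may overlap, be very far apart, or differ only in covariance.
2. For penalties of at most root-$n$ size, a Gaussian lasso problem approximates the rescaled error to within $O_P(d/\sqrt n)$. This gives the joint law when $d=o(n^{1/2})$, a threshold that is sharp.
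3. For negligible penalties, a cancellation in the bias takes asymptotic normality past that threshold, to $d=o(n^{3/4})$ with $d^2=o(npq)$. For square matrices this allows $p=o(n^{3/8})$, whereas $d^2=o(n)$ means $p=o(n^{1/4})$.

Section 2 gives the model and the theorems, Section 3 gives two examples that prove the sharpness claims, and Section 4 concludes. Appendix A compares the results, and Appendices B–D contain the proofs.

## 2. Method

### 2.1. Matrix Normal Mixture Model

Let $X_1,\dots,X_n$ be i.i.d. with density
$$g_\theta=\sum_{j=1}^G\pi_jf_j,$$
where $f_j$ is the density under which $\operatorname{vec}(X)\sim N(\operatorname{vec}(M_j),V_j\otimes U_j)$. Put $\Omega_j=U_j^{-1}$, $\Gamma_j=V_j^{-1}$ and $\theta=(\pi_j,M_j,\Omega_j,\Gamma_j)_{j\le G}$. The density is unchanged by $(\Omega_j,\Gamma_j)\mapsto(\nu\Omega_j,\Gamma_j/\nu)$, so the number of free parameters is
$$d=G\{pq+p(p+1)/2+q(q+1)/2\}-1\asymp p^2+q^2 .$$

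The number $G$ is fixed and known. The dimensions and the true parameter $\theta_0$ may depend on $n$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|_1$ denote the spectral, Frobenius and entrywise $\ell_1$ norms.

### 2.2. Penalized Matrix Normal Mixture Model

The criterion of [3] is
$$\mathcal L(\theta)=\sum_{i=1}^n\log g_\theta(X_i)-\operatorname{pen}(\theta),\qquad 
\operatorname{pen}(\theta)=\sum_{j=1}^G\big(\lambda_1|M_j|_1+\lambda_2|\Omega_j|_1+\lambda_3|\Gamma_j|_1\big).$$
We maximize it over all weights, all means and all positive definite precision matrices. Every maximizer satisfies
$$\lambda_2|\Omega_j|_1=\lambda_3|\Gamma_j|_1. \tag{1}$$
We scale the true factors so that they also satisfy (1), which does not restrict the true distribution. From now on, undecorated symbols denote true values, $g=g_{\theta_0}$, and $\tau_j=\pi_jf_j/g$.

Let $\rho(f,f')=\int\sqrt{ff'}$ be the Hellinger affinity. For fixed $\delta,\alpha>0$, we use the following conditions.

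- **(C1)** $\pi_j\ge\delta$ for all $j$, and $\rho(f_j,f_k)\le1-\delta$ for $j\ne k$.
- **(C2)** $\|M_j\|_F,\|U_j\|,\|V_j\|\le n^\alpha$; $\lambda_1\ge0$; $\lambda_2,\lambda_3\ge n^{-\alpha}$; and $\operatorname{pen}(\theta_0)=o(n)$.

Let $\mathcal H$ be the $d$-dimensional space of increments $h=(w_j,H_j,L_j,R_j)_{j\le G}$ with $\sum_jw_j=0$, with $L_j,R_j$ symmetric, and with $\operatorname{tr}(V_jR_j)=0$. Give it the Euclidean norm
$$\|h\|^2=\sum_j\Big\{w_j^2+\|U_j^{-1/2}H_jV_j^{-1/2}\|_F^2+\frac q2\|U_j^{1/2}L_jU_j^{1/2}\|_F^2+\frac p2\|V_j^{1/2}R_jV_j^{1/2}\|_F^2\Big\}.$$
The last three terms are the squared Fisher norm of component $j$.

For small $t\in\mathcal H$, put $\ell(t,x)=\log g_{\theta_0+t}(x)$. The score, the information and the normalized score sum are
$$s=\nabla\ell(0,\cdot),\qquad J=E\,ss^T,\qquad W_n=n^{-1/2}\sum_is(X_i).$$
We measure the size of the penalty by
$$\Lambda=n^{-1/2}\sup\{\operatorname{pen}(h):h\in\mathcal H,\ \|h\|=1\}.$$
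The function $\Psi(h)=\operatorname{pen}(\theta_0+h/\sqrt n)$ is then convex and $\Lambda$-Lipschitz.

We call the penalty *negligible* if $\Lambda\to0$, and *at most of root-$n$ size* if $\Lambda^2=O(d)$. The latter holds, for example, if the eigenvalues of $U_j,V_j$ are bounded away from $0$ and $\infty$ and
$$\lambda_1=O(\sqrt n),\qquad \lambda_2=O(\sqrt{nq}),\qquad \lambda_3=O(\sqrt{np}).$$
For fixed $p,q$, this is the scale used in the proof of Theorem 1 of [3].

### 2.3. Asymptotic Theory

Take any measurable global maximizer of $\mathcal L$. Relabel its components to match the true ones (Lemma 2), and rescale its factors so that $\operatorname{tr}(V_j\hat\Gamma_j)=q$. This changes neither the fitted density nor the zero patterns. Call the result $\hat\theta$, and put $\hat t=\hat\theta-\theta_0\in\mathcal H$ and $\hat h=\sqrt n\,\hat t$.

**Theorem 1.** *Assume (C1), (C2) and $d\log^4n=O(n)$. Then the eigenvalues of $J$ are bounded away from $0$ and $\infty$, a global maximizer exists with probability tending to one, and $\|\hat h\|=O_P(\sqrt d+\Lambda)$. On an enlarged probability space there is $W\sim N(0,J)$ such that*
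$$\|\hat h-h^*\|=O_P\Big(\frac{d+\Lambda^2}{\sqrt n}\Big),\qquad h^*=\operatorname*{argmin}_{h\in\mathcal H}\Big\{\tfrac12\langle h,Jh\rangle-\langle W,h\rangle+\Psi(h)\Big\}. \tag{2}$$

**Corollary 1.** *Assume in addition that $\Lambda^2=O(d)$.*

1. *If $d^2=o(n)$, then $\|\hat h-h^*\|\to0$ in probability.*
2. *In any orthonormal basis, the proportion of coordinates in which $\hat h$ and $h^*$ differ by more than a fixed $\epsilon>0$ is $O_P(d/n)$.*
3. *If $p,q,g$ and $\lambda_2/\lambda_3$ are fixed and $\lambda_k/\sqrt n\to\lambda_{k0}$, then $\hat h$ converges in law to the minimizer in (2) with $\Psi$ replaced by*
$$\sum_j\{\lambda_{10}\,\chi(M_j,H_j)+\lambda_{20}\,\chi(\Omega_j,L_j)+\lambda_{30}\,\chi(\Gamma_j,R_j)\},$$
*where $\chi(A,B)=\sum_{l,m}\{B_{lm}\operatorname{sign}(A_{lm})+|B_{lm}|\,1(A_{lm}=0)\}$.*

**Proof.** The first claim is immediate. The proportion in the second is at most $\|\hat h-h^*\|^2/(d\epsilon^2)$. In the third, $\Psi-\Psi(0)$ converges locally uniformly to the displayed function, and the objective is strongly convex, so the minimizers converge. ∎

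**Theorem 2.** *Assume (C1), (C2), $\Lambda\to0$ and $d=O(n^{3/4})$. For every deterministic sequence of unit vectors $a\in\mathcal H$,*
$$\langle Ja,\hat h\rangle=\langle a,W_n\rangle+\frac{\kappa(a)}{\sqrt n}+O_P\Big(\frac{d^2}{n^{3/2}}\Big)+o_P(1),\qquad |\kappa(a)|\le \frac{Cd}{\sqrt{pq}}, \tag{3}$$
*where $\kappa(a)$ is the deterministic quantity in (A10). In particular, if $d=o(n^{3/4})$ and $d^2=o(npq)$, then for every deterministic sequence $u\ne0$,*
$$\frac{\langle u,\hat h\rangle}{\langle u,J^{-1}u\rangle^{1/2}}\xrightarrow{d}N(0,1). \tag{4}$$

**Theorem 3.**

1. *Let $p=q$ be even, with $\liminf d^2/n>0$ and $d^3=o(n^2)$. There are two-component models satisfying (C1) and (C2), with $\Lambda^2\asymp d$, for which no coupling gives $\|\hat h-h^*\|=o_P(d/\sqrt n)$.*
2. *Let $d=o(n^{3/4})$ and $\liminf d^2/(npq)>0$. There are one-component models satisfying (C1), (C2) and $\Lambda\to0$ for which (4) fails for some $u$.*

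Theorems 1 and 2 are proved in Appendices B–D. The next section proves Theorem 3.

## 3. Examples

### 3.1. Two Overlapping Clusters

Let $\sigma\in\{\pm1\}^p$ have sum zero, and put $N_0=\mathbf 1\mathbf 1^T/p$ and $N_1=\sigma\sigma^T/p$. For a fixed $\mu>0$, take
$$\pi=(1/3,2/3),\qquad U_j=V_j=I,\qquad M_1=\sqrt p\,N_0,\qquad M_2=M_1+\mu N_1,$$
and $\lambda_2=\lambda_3=1/n$.

Write $X-M_1=xN_1+yN_0+X^\perp$ as an orthogonal decomposition. Its three parts are independent, $y$ and $X^\perp$ are standard normal, and $\tau=(\tau_1,\tau_2)^T$ depends only on $x$. The score in the direction $H_j=N_0$ is $\tau_jy$. Since $N_0N_1=0$, these two scores are uncorrelated with the scores in all orthogonal directions. Hence $J$ acts on the plane $\{H_j=v_jN_0,\ j=1,2\}$ as the fixed matrix $K=E\,\tau\tau^T$.

*Comparison with [3].* Let $p=2$ and $\lambda_1=1/n$. By (4), the limiting variance of $\sqrt n\langle\hat M_j-M_j,N_0\rangle$ is
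$$(K^{-1})_{jj}\ge1/E\tau_j^2>1/\pi_j .$$
Theorem 1 of [3] gives variance $1$. The discrepancy remains if $n$ is replaced by the cluster size.

**Proof of Theorem 3(1).** Now $p\to\infty$ and $p^3=o(n)$. Take $\lambda_1=\sqrt n$. Then $\Lambda\asymp p$ and $\operatorname{pen}(\theta_0)=O(\sqrt{np^3})=o(n)$. As $\mu\to\infty$, $K\to\operatorname{diag}(\pi)$. We can therefore fix $\mu$ so that $v=K^{-1}(1,1)^T$ satisfies $v_1>v_2>0$. Let $u$ be the direction $H_j=v_jN_0$, $j=1,2$.

Every entry of $M_j$ is eventually at least $p^{-1/2}/2$, while $\|\hat M_j-M_j\|_F=O_P(p/\sqrt n)=o_P(p^{-1/2})$. With probability tending to one, the mean penalty is therefore linear near $\hat\theta$. By the stationarity condition in Appendix C.3, Lemma 7 applies with $z_0=pJu/\sqrt n$.

Let $a$ be the weight direction $w=(1/2,-1/2)$, and put $\gamma=E\nabla^3\ell(0)[a,u,u]$. Insert $t_1=(J^{-1}W_n-pu)/\sqrt n$ in (A8) and multiply by $\sqrt n$. The terms without $u$ are $O(p/\sqrt n)+o_P(1)$ by Appendix D.3. The terms linear in $u$ are $O_P(p/\sqrt n)$. Thus
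$$\langle Ja,\hat h\rangle=\langle a,W_n\rangle+\frac{\gamma p^2}{2\sqrt n}+o_P(1). \tag{5}$$

At the true component parameters and any weights, averaging $\nabla^2\ell[u,u]$ over $y$ gives $-(v^T\tau)^2$, with $\tau$ computed at those weights. Differentiating along $a$ gives
$$\gamma=-\frac{v_1-v_2}{\pi_1\pi_2}\,E[\tau_1\tau_2\,v^T\tau]<0,$$
which does not depend on $n$.

The weights are not penalized, so $\langle Ja,h^*\rangle=\langle a,W\rangle$. This variable has a fixed centered normal law, which is also the limit law of $\langle a,W_n\rangle$. Comparing with (5) along a subsequence on which $p^2/\sqrt n$ converges in $(0,\infty]$ proves the claim. ∎

### 3.2. One Cluster of Arbitrary Shape

**Proof of Theorem 3(2).** Take $G=1$, $M=0$, $U=I$, $V=I$ and $(\lambda_1,\lambda_2,\lambda_3)=(0,1/(np),1/(nq))$. Then $J$ is the identity and
$$\|s\|^2=\|X\|_F^2+\frac{\|XX^T-qI\|_F^2}{2q}+\frac{\|X^TX-q^{-1}\|X\|_F^2I\|_F^2}{2p}.$$
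Let $a$ be the unit direction $L=\sqrt{2/(pq)}\,I$, so that $\langle a,s\rangle=-(\|X\|_F^2-pq)/\sqrt{2pq}$. In (A10), $Y_1$ equals $\|s\|^2$ plus a constant.

A homogeneous polynomial $Q$ of degree $k$ satisfies $\operatorname{Cov}(\|X\|_F^2,Q)=kEQ$, and $E\|XX^T\|_F^2=pq(p+q+1)$. It follows that
$$\kappa(a)=\frac{pq+p^2+q^2+p+q-2}{\sqrt{2pq}}\ge\frac d{\sqrt{2pq}} .$$
The shift in (3) is thus bounded away from zero, and (4) fails for $u=a$. ∎

## 4. Conclusions

Under (C1), (C2) and $d\log^4n=O(n)$, the global penalized estimator is approximated by a single Gaussian lasso problem whose quadratic part is the information of the mixture. With a root-$n$ penalty, the approximation holds for the whole vector when $d=o(n^{1/2})$. Beyond that point, shrinkage of the means can bias even the unpenalized weights. With a negligible penalty, linear functionals remain normal for $d=o(n^{3/4})$, provided $d^2=o(npq)$.

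We have not proved that the exponent $3/4$ is optimal. The results make no use of sparsity and do not cover $d\ge n$. They also do not assert that the EM algorithm finds the global maximizer.

## Appendix A. Comparison of Results

| Source | Estimator | Dimension | Conclusion |
|---|---|---|---|
| [2] | Local maximizer, constrained space | Fixed | Root-$n$ rate |
| [3] | Analyzed block by block, constrained space | Fixed | Separate limits; see Section 3.1 |
| [8,9] | Initialized EM-type iterates | Growing, with sparsity | Error bounds |
| Theorem 1 | Global maximizer | $d\log^4n=O(n)$ | Joint approximation (2) |
| Theorem 2 | Global maximizer, $\Lambda\to0$ | $d=o(n^{3/4})$, $d^2=o(npq)$ | Normal linear functionals |

## Appendix B. Identifiability and Consistency

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $E_j$ for expectation under $f_j$, $\mathbb P_n$ for the sample average, and $r=\sqrt{d/n}$. The Bernstein, contraction, Gaussian isoperimetric and Gaussian Poincaré inequalities are used in their standard forms [14].

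### Appendix B.1. A Dimension-Free Lower Bound

Dimension-free identifiability of Gaussian mixtures is due to [15,16]. We give a direct proof of the version needed here.

**Lemma 1.** *For every $k$ and $\delta>0$ there is $c>0$ with the following property. In any dimension, let $f_1,\dots,f_k$ be normal densities with pairwise affinities at most $1-\delta$, and let $Q_1,\dots,Q_k$ be polynomials of degree at most two. Then*
$$\Big\|\sum_jQ_jf_j\Big\|_{L^1}\ge c\max_j\|Q_j\|_{L^2(f_j)} .$$

**Proof.** For $N(0,I)$ and $N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_i$,
$$-\log\rho=\tfrac12\sum_i\log\cosh(\tfrac12\log\sigma_i)+\tfrac14\mu^T(I+\Sigma)^{-1}\mu . \tag{A1}$$

Suppose the lemma fails along a sequence. We may assume that the maximum equals $1$ and is attained at $j=1$, that $f_1$ is standard normal, and that every $\rho(f_1,f_j)$ converges. Let $\mathcal I$ be the set of $j$ for which this limit is positive.

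For $j\notin\mathcal I$, the ratio $Q_jf_j/f_1$ is the product of $Q_j\sqrt{f_j/f_1}$, which is bounded in $L^2(f_1)$, and $\sqrt{f_j/f_1}$, whose mean tends to zero. With $P_j=\log(f_j/f_1)$, we therefore have
$$\sum_{j\in\mathcal I}Q_je^{P_j}\to0\quad\text{in probability under }f_1. \tag{A2}$$

For $j\in\mathcal I$, (A1) bounds $\|\mu_j\|$, $\|\Sigma_j-I\|_F$ and $\|\Sigma_j^{-1}\|$. Under $f_j$, the polynomial $x^TAx+b^Tx$ has variance
$$2\|\Sigma_j^{1/2}A\Sigma_j^{1/2}\|_F^2+\|\Sigma_j^{1/2}(b+2A\mu_j)\|^2,$$
and its mean exceeds that under $f_1$ by $\operatorname{tr}A(\Sigma_j-I)+\mu_j^TA\mu_j+b^T\mu_j$. Hence variances of quadratics are uniformly equivalent under these densities, and so are their $L^2$ norms.

In particular, the $Q_j$ are bounded in $L^2(f_1)$. The explicit form of $P_j$ shows the same for the $P_j$. For distinct $j,l\in\mathcal I$, the variance of $P_j-P_l$ is bounded below. Otherwise the variance formula, applied after standardizing $f_l$, would force $\rho(f_j,f_l)\to1$ along a subsequence.

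Let $Z,Z'$ be independent standard normal vectors. Evaluate $Q_j$ and $P_j$ at $Z\cos y+Z'\sin y$, which is standard normal for every $y$. This gives trigonometric polynomials in $y$ of degree at most two, with tight coefficients. Pass to a joint weak limit $(\tilde Q_j,\tilde P_j)$. By (A2) and continuity, almost surely
$$\sum_{j\in\mathcal I}\tilde Q_j(y)e^{\tilde P_j(y)}=0\quad\text{for all }y.$$

The Carbery–Wright inequality [17] states that a nonzero quadratic $Q$ in Gaussian variables satisfies $P(|Q|\le\epsilon\|Q\|_{L^2})\le C\sqrt\epsilon$, with $C$ absolute. Apply it to $Q_1(Z)$ and to $(P_j-P_l)(Z)-(P_j-P_l)(Z')$. It shows that, almost surely, $\tilde Q_1\not\equiv0$ and every $\tilde P_j-\tilde P_l$ with $j\ne l$ is nonconstant.

Such a relation is impossible. Among nontrivial relations between the $e^{\tilde P_j}$ with coefficients rational in $e^{iy}$, choose one with the fewest terms. Divide by one term and differentiate. Minimality forces some $e^{\tilde P_j-\tilde P_l}$ to be rational in $e^{iy}$. But the exponential of a nonconstant Laurent polynomial has an essential singularity at $0$ or $\infty$. ∎

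The derivative of $g_{\theta_0+t}$ at zero in direction $h$ has the form $\sum_jQ_jf_j$, with $\sum_jE_jQ_j^2\ge\delta^2\|h\|^2$. The Cauchy–Schwarz inequality and Lemma 1 give
$$\langle h,Jh\rangle\ge\Big\|\sum_jQ_jf_j\Big\|_{L^1}^2\ge c\|h\|^2. \tag{A3}$$

### Appendix B.2. Consistency of the Global Maximizer

As in [7], the penalty prevents degeneracy. The rest is a bracketing argument in the style of [18].

**Lemma 2.** *Under the assumptions of Theorem 1, for each $\epsilon>0$ the following holds with probability tending to one. Every $\theta$ with $\mathcal L(\theta)\ge\mathcal L(\theta_0)$ equals, after relabeling and rescaling, $\theta_0+t$ with $t\in\mathcal H$ and $\|t\|\le\epsilon$. Moreover, the maximum of $\mathcal L$ is attained.*

**Proof.** By (C2), the true precision matrices are polynomially bounded. With probability tending to one, all observations lie in a ball $\mathcal B$ of radius $n^C$ about zero, and $\mathcal L(\theta_0)\ge-n^C$. If $m$ is the largest $\ell_1$ norm of a precision factor of $\theta$, then $\mathcal L(\theta)\le npq\log m-n^{-\alpha}m$. We may therefore restrict to $m\le n^C$.

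Write each weighted component of $g_\theta$ as $\exp(c_0-\frac12\|AxB-N\|_F^2)$, where $A,B$ are the square roots of its precision factors. Then $c_0,\|A\|,\|B\|\le n^C$. If $c_0<-n^{C'}$ or $\|N\|_F>n^{C'}$, with $C'$ large, the component is at most $\eta=1/(n\operatorname{vol}\mathcal B)$ on $\mathcal B$. Place all such components in one cell.

For the remaining components, $(c_0,A,B,N)$ lies in a box of dimension $O(d)$ and polynomial size, on which the exponent has a polynomial Lipschitz constant. Hence the parameters split into $e^{Cd\log n}$ cells such that, for $\theta,\theta'$ in the same cell,
$$g_\theta\le\bar g:=e^{1/n}g_{\theta'}+G\eta\quad\text{on }\mathcal B .$$

Fix $\epsilon'\in(0,1)$. In each cell that meets $\{\rho(g_\theta,g)\le1-\epsilon'\}$, choose $\theta'$ in this set. Then $\int_{\mathcal B}\sqrt{\bar gg}\le e^{-\epsilon'/2}$ for large $n$. On the event above, $\mathcal L(\theta)\ge\mathcal L(\theta_0)$ implies $\prod_i(\bar g/g)(X_i)\ge e^{-\operatorname{pen}(\theta_0)}$. By Markov's inequality for the square root, the probability that this happens in one of these cells is at most
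$$\exp\{Cd\log n+\operatorname{pen}(\theta_0)/2-n\epsilon'/2\}\to0 .$$

It remains to show that $\rho(g_\theta,g)\to1$ implies $\|t\|\to0$. Pass to a subsequence on which all Hellinger distances among the $2G$ components converge. Group together components whose distance tends to zero, and replace each by a representative of its group, at a cost of $o(1)$ in $L^1$. Lemma 1 with constant $Q_j$ shows that each group has asymptotically equal weight in the two mixtures. By (C1), each true component is matched with exactly one fitted component, and their weights differ by $o(1)$.

Standardize the true component. Let $x_k$ and $y_l$ be the log-eigenvalues of the two fitted precision factors, scaled so that $\sum_l y_l=0$. By (A1), the fitted mean tends to zero and
$$\sum_{k,l}(x_k+y_l)^2=q\|x\|^2+p\|y\|^2\to0 .$$
Passing to the trace normalization changes the scale by a factor $1+o((pq)^{-1/2})$. Thus $\|t\|\to0$.

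Finally, after maximizing over the $G$ scales, $\mathcal L$ is a continuous function of $t$ on a small closed ball. Its maximum is therefore attained. ∎

## Appendix C. Proof of Theorem 1

### Appendix C.1. Envelopes for the Derivatives

For a $p\times q$ matrix $Z$ with $z=\operatorname{vec}(Z)$, define
$$T(Z)=\Big(Z,\ \frac{ZZ^T-qI}{\sqrt q},\ \frac{Z^TZ-pI}{\sqrt p},\ \frac{zz^T-I}{\sqrt{pq}}\Big).$$
Put $T_j(x)=T(Z)$ with $Z=U_j^{-1/2}(x-M_j)V_j^{-1/2}$.

Let $\varphi_j(t,x)$ be the log-ratio of the $j$th weighted component at $\theta_0+t$ to that at $\theta_0$. With $N=U_j^{-1/2}H_jV_j^{-1/2}$, $A=U_j^{1/2}L_jU_j^{1/2}$ and $B=V_j^{1/2}R_jV_j^{1/2}$, we have $\operatorname{tr}B=0$ and
$$\begin{aligned}\varphi_j={}&c_j(t)+\langle(I+A)N(I+B),Z\rangle-\tfrac12\langle A,ZZ^T-qI\rangle\\&-\tfrac12\langle B,Z^TZ-pI\rangle-\tfrac12\langle B\otimes A,zz^T-I\rangle,\end{aligned} \tag{A4}$$
where
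$$\begin{aligned}c_j(t)={}&\log(1+w_j/\pi_j)+\tfrac q2\{\log\det(I+A)-\operatorname{tr}A\}\\&+\tfrac p2\{\log\det(I+B)-\operatorname{tr}B\}-\tfrac12\langle(I+A)N(I+B),N\rangle .\end{aligned}$$

The quantities $\|N\|_F$, $\sqrt q\|A\|_F$ and $\sqrt p\|B\|_F$ are at most $\sqrt2\|t\|$. Hence the first five derivatives of $c_j$ are bounded on a fixed ball $\|t\|\le r_0$, and
$$\varphi_j=c_j(t)+\sum_{k=1}^3\langle T_j,\beta_{jk}[t,\dots,t]\rangle,$$
where the $\beta_{jk}$ are symmetric $k$-linear maps with norms at most a constant $C_0$.

We claim that, for a constant $C_1\ge1$ and all $\|v\|\le1$,
$$E_je^{|\langle T_j,v\rangle|/C_1}\le2,\qquad E_je^{\|T_j\|/C_1}\le e^{C\sqrt d}. \tag{A5}$$
The first bound holds because $\langle T_j,v\rangle$ is a centered Gaussian quadratic of bounded variance. For the second, note that $E_j\|T_j\|^2\le Cd$ and
$$\|T(Z+Y)-T(Z)\|\le C\Big(1+\frac{\|Z\|}{\sqrt{p\wedge q}}\Big)\|Y\|_F+C\|Y\|_F^2. \tag{A6}$$
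The set $\{\|T(Z)\|\le C\sqrt d,\ \|Z\|\le Cd^{1/4}\}$ has Gaussian measure at least $1/2$. By isoperimetry, the distance $R$ from $Z$ to this set is sub-Gaussian. By (A6), $\|T(Z)\|\le C\sqrt d+CR^2$. This proves (A5).

Under the mixture, $T_j$ can be very large on observations from a distant cluster. We compensate with $\omega_j=1-\log\tau_j\ge1$. Every function $\psi$ satisfies
$$Ee^{\psi-\omega_j}\le E\,\tau_je^\psi\le E_je^\psi. \tag{A7}$$

For $\|v\|\le1$, define
$$e_{j,v}=(|\langle T_j,v\rangle|-2C_1\omega_j)_+,\qquad \bar T_j=T_j\,1\{\|T_j\|>2C_1\omega_j\}.$$
Replacing $T_j$ by $\bar T_j$ does not change $e_{j,v}$. Also $\|\bar T_j\|\le2(\|T_j\|-C_1\omega_j)_+$. By (A5) and (A7), for $y>0$,
$$P(e_{j,v}>y)\le2e^{-y/C_1},\qquad P\{\|\bar T_j\|>C(\sqrt d+y)\}\le e^{-y}.$$

For a list $\mathcal U$ of at most four vectors in the unit ball of $\mathcal H$, define
$$F_{\mathcal U}=1\vee\max\big\{e_{j,v}:\ j\le G,\ v=\beta_{jk}[u_1,\dots,u_k]/C_0,\ k\le3,\ u_i\in\mathcal U\big\}.$$
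For deterministic $\mathcal U$, we have $P(F_{\mathcal U}>y)\le Ce^{-y/C_1}$.

Put $b=12C_1\log n$ and $\bar b=C(\sqrt d+\log n)$, with $C$ large. With probability tending to one, all $\|\bar T_j(X_i)\|$, and hence all $F_{\mathcal U}(X_i)$, are at most $\bar b$.

**Lemma 3.** *Let $r_0$ be a small constant. Let $\mathcal U\subset\mathcal U'$, $F=F_{\mathcal U}$ and $F'=F_{\mathcal U'}$. Let $t=yu+y'u'$, where $u\in\mathcal U$, $u'\in\mathcal U'$ and $|y|+|y'|\le r_0$. A derivative of $\ell$ at $t$ of order $1\le k\le5$, with $k-l$ directions from $\mathcal U$ and $l$ from $\mathcal U'$, is bounded in absolute value by*
$$C(F+|y'|F')^{k-l}F'^{\,l}.$$

**Proof.** Put $F''=F+|y'|F'\le2F'$. By multilinearity, $|\varphi_j(t)|\le\omega_j/2+CF''$ when $r_0$ is small. A derivative of $\varphi_j$ along directions from $\mathcal U$ is at most $C(\omega_j+F'')$. Along directions from $\mathcal U'$, it is at most $C(\omega_j+F')$.

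The posterior weights at $t$ are $\tau_j(t)=\tau_je^{\varphi_j}/\sum_m\tau_me^{\varphi_m}$. Some $\tau_m$ is at least $1/G$, so
$$\tau_j(t)\le\min\{1,\ Ce^{-\omega_j/2+CF''}\}.$$
Consequently $\tau_j(t)\omega_j^i\le CF''^{\,i}$ for $i\le5$.

By the chain rule, the derivative of $\log\sum_j\tau_je^{\varphi_j}$ is a fixed linear combination of products of $\tau(t)$-averages of products of derivatives of $\varphi_j$. Each direction appears once in each term. At most $l$ derivative factors involve the last $l$ directions, and at most $k-l$ factors involve none of them. The preceding bounds give the claim. ∎

### Appendix C.2. Uniform Control of the Hessian

Separating a bounded part from a few large observations is an idea from [19].

**Lemma 4.** *If $d\log^4n=O(n)$, then*
$$\sup_{\mathcal U}\mathbb P_n(F_{\mathcal U}\wedge b)^3=O_P(1),\qquad \sup_{\mathcal U}\mathbb P_nF_{\mathcal U}^21\{F_{\mathcal U}>b\}=O_P\Big(\frac{\bar b^2\log n}n\Big)=O_P(r).$$

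**Proof.** It suffices to treat $e_{j,v}$ for one $j$, uniformly in $v$. For each observation, $(e_{j,v}\wedge b)^3$ is a $3b^2$-Lipschitz function of $\langle\bar T_j,v\rangle$ that vanishes at zero. Its mean is bounded. Since $E\|\bar T_j\|^2\le Cd$, symmetrization and contraction bound the expected uniform deviation by $Cb^2r=O(1)$.

For the second claim, fix $k$ distinct indices and $k$ signs. Let $S_l$ be the partial sums of the corresponding signed vectors $\bar T_j(X_i)$. Let $y_l$ be the absolute inner product of the $l$th vector with $S_{l-1}/\|S_{l-1}\|$, taken as zero if $S_{l-1}=0$. Successive conditioning, with (A5) and (A7), gives
$$E\exp\Big\{\sum_ly_l/C_1-\sum_i\omega_j(X_i)\Big\}\le2^k,$$
where $i$ runs over the chosen indices. There are at most $(2n)^k$ choices. By a union bound, with probability tending to one, all choices for all $k$ satisfy
$$\sum_ly_l\le C_1\sum_i\omega_j(X_i)+3C_1k\log n .$$

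Let $S_*=\max_l\|S_l\|$. Expanding the squares gives $S_*^2\le2S_*\sum_ly_l+k\bar b^2$, so $S_*\le2\sum_ly_l+\sqrt k\,\bar b$.

Suppose that $e_{j,v}(X_i)>y\ge b$ for $k$ indices. Choosing the signs of $\langle\bar T_j(X_i),v\rangle$ gives $ky\le kb/2+\sqrt k\,\bar b$. Hence $k\le4\bar b^2/y^2$. Integrating this count over $b\le y\le\bar b$ proves the claim. ∎

Put $\mathcal S(t)=\mathbb P_n\nabla\ell(t)$, $\ell_k=\nabla^k\ell(0,\cdot)$, $\bar\ell_k=E\ell_k$ and $D_k=\mathbb P_n\ell_k-\bar\ell_k$. By Lemma 3, for $k\le4$, every moment of $\ell_k$ in fixed unit directions is bounded. In particular, $J=-\bar\ell_2$ is bounded above.

**Lemma 5.** *If $d\log^4n=O(n)$, then*
$$\sup_{\|t\|\le r_0}\frac{\|\nabla\mathcal S(t)+J\|}{\|t\|+r}=O_P(1).$$
*If $d=O(n^{3/4})$ and $a$ is deterministic with $\|a\|\le1$, then also $\|D_3[a,\cdot,\cdot]\|=O_P(r)$.*

**Proof.** Take a $1/4$-net of the unit sphere with at most $9^d$ points. For $u$ in the net, split $\ell_2[u,u]$ according to whether $F_{(u)}\le b$. Bernstein's inequality bounds the deviations of the first part, uniformly over the net, by $O_P(r+b^2r^2)=O_P(r)$. The second part has mean $O(1/n)$, and its sample average is $O_P(r)$ by Lemma 4. Thus $\|D_2\|=O_P(r)$.

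For a unit vector $u$, let $F=F_{(u,t/\|t\|)}$. By Lemma 3,
$$|(\nabla^2\ell(t)-\ell_2)[u,u]|\le C\|t\|(F\wedge b)^3+CF^21\{F>b\}.$$
Lemma 4 now gives the first claim.

For the second, $|\ell_3[a,u,u]|\le CF_{(a)}F_{(a,u)}^2$, and $\max_iF_{(a)}(X_i)\le b$ with probability tending to one. The same net argument gives $O_P(r+b^3r^2+b\bar b^2\log n/n)=O_P(r)$. ∎

### Appendix C.3. The Limiting Distribution

By Lemma 2, $\|\hat t\|=o_P(1)$. Before rescaling, the maximizer had factors $\hat\Omega_j/\nu_j$ and $\nu_j\hat\Gamma_j$ for some $\nu_j>0$. Applying (1) to the maximizer and to the truth gives
$$\nu_j^2=\frac{|\hat\Omega_j|_1/|\Omega_j|_1}{|\hat\Gamma_j|_1/|\Gamma_j|_1}.$$
For every symmetric matrix $S$ with entries in $[-1,1]$, $\operatorname{tr}(\Omega_jS\Omega_jS)\le|\Omega_j|_1^2$. By duality, $|\Omega_j^{1/2}A\Omega_j^{1/2}|_1\le|\Omega_j|_1\|A\|_F$ for symmetric $A$, and likewise for $\Gamma_j$. Thus $|\nu_j-1|\le C\|\hat t\|$.

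Hold the $\nu_j$ fixed. Then $\hat t$ is a local maximizer in $\mathcal H$ of the criterion with $\lambda_2/\nu_j$ and $\nu_j\lambda_3$ in place of $\lambda_2$ and $\lambda_3$. Each summand of $\Psi$ is convex and $\Lambda$-Lipschitz. The subdifferential sum rule therefore gives
$$\sqrt n\,\mathcal S(\hat t)=\zeta+O(\Lambda\|\hat t\|),\qquad\zeta\in\partial\Psi(\hat h),\qquad\|\zeta\|\le\Lambda .$$

By Lemma 5, the left side equals $W_n-J\hat h+O_P\{(\|\hat t\|+r)\|\hat h\|\}$. Since $\|W_n\|=O_P(\sqrt d)$, (A3) gives $\|\hat h\|=O_P(\sqrt d+\Lambda)$. Substituting back,
$$W_n+\mathcal R-J\hat h\in\partial\Psi(\hat h),\qquad\|\mathcal R\|=O_P\{(d+\Lambda^2)/\sqrt n\}.$$
Also $W-Jh^*\in\partial\Psi(h^*)$. Monotonicity of $\partial\Psi$ and (A3) yield
$$\|\hat h-h^*\|\le C(\|\mathcal R\|+\|W_n-W\|).$$

It remains to construct $W$. Theorem 1 of Bonis [20] concerns i.i.d. centered vectors $Y\in\mathbb R^d$ with identity covariance and finite fourth moment. It bounds the 2-Wasserstein distance from their normalized sum to $N(0,I)$ by
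$$14\,d^{1/4}\big\|E\,YY^T\|Y\|^2\big\|_F^{1/2}\big/\sqrt n .$$
For $Y=J^{-1/2}s$, fourth moments in unit directions are bounded. The matrix in this bound thus has spectral norm $O(d)$ and Frobenius norm $O(d^{3/2})$. Hence $W$ can be chosen with $E\|W_n-W\|^2\le Cd^2/n$, which proves (2). ∎

## Appendix D. Proof of Theorem 2

### Appendix D.1. Multilinear Statistics

Call a random vector or multilinear form, depending on one observation, *regular* if it is centered and each of its moments in fixed unit directions is bounded, uniformly in the directions and in $n$.

**Lemma 6.** *Let $\Xi$ be a regular $k$-linear form and let $\xi_1,\dots,\xi_k$ be regular vectors, with $k\le3$ and $r\le1$. Put $\mathcal M=(\mathbb P_n\Xi)[\mathbb P_n\xi_1,\dots,\mathbb P_n\xi_k]$. Then:*

1. *$E\mathcal M^2\le Cr^{2k+2}$.*
2. *For $k=2$, $E\mathcal M^2\le C(r^8+r^4/n)$.*
3. *For $k=1$, $\mathcal M=n^{-1}E\,\Xi[\xi_1]+O_P(r/\sqrt n)$.*

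**Proof.** Write $\mathcal M=n^{-k-1}\sum_I\psi_I$, where $I=(i_0,\dots,i_k)$ and
$$\psi_I=\Xi(X_{i_0})[\xi_1(X_{i_1}),\dots,\xi_k(X_{i_k})].$$
Let $l$ of the indices $i_1,\dots,i_k$ equal $i_0$. Expand these $l$ arguments in an orthonormal basis, and condition on the others, whose norms have moments of order $\sqrt d$. This gives
$$\|\psi_I\|_{L^2}\le Cd^{\,l}d^{(k-l)/2}=Cd^{(k+l)/2}.$$

The expectation $E\psi_I\psi_{I'}$ vanishes if an index occurs only once in $(I,I')$. Otherwise there are $k+1-x$ distinct indices for some $x\ge0$, and their multiplicities exceed two by a total of $2x$. Hence $l+l'\le2x+2$. These pairs contribute at most $Cn^{-k-1-x}d^{k+1+x}=Cr^{2(k+1+x)}$ to $E\mathcal M^2$. This proves the first claim.

For $k=2$, the pairs with $x\ge1$ contribute $O(r^8)$. If $x=0$, there are two cases. If $I$ and $I'$ share three indices, then $l=l'=0$ and the expectation is $O(d^2)$. Otherwise they share one index, and each has a repeated index of its own. Given the shared observation, $\psi_I$ and $\psi_{I'}$ are then independent.

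In this second case, each conditional mean has $L^2$ norm $O(d)$. This is clear if $l=0$. If $l=1$, say $i_1=i_0$, the conditional mean is $\langle v,\xi_2\rangle$ for a deterministic $v$ with $\langle v,u\rangle=E\,\Xi[\xi_1,u]=O(d)$ for all unit $u$. The total contribution of $x=0$ is therefore $O(d^2/n^3)=O(r^4/n)$.

For $k=1$, the off-diagonal sum is centered with variance $O(d/n^2)$. The diagonal sum has the stated mean and variance $O(d^2/n^3)$. ∎

The first bound persists if deterministic vectors of norm $O(r)$ are added to the $\mathbb P_n\xi_m$. Indeed, inserting such a vector in $\Xi$ produces $r$ times a regular form of lower order.

### Appendix D.2. A Higher-Order Expansion

**Lemma 7.** *Assume (C1), $d=O(n^{3/4})$ and $\|\hat t\|=O_P(r)$. Suppose that $\mathcal S(\hat t)=z_0+o_P(n^{-1/2})$, with $z_0$ deterministic and $\|z_0\|=O(r)$. Put $t_1=J^{-1}(\mathbb P_ns-z_0)$. Then, for deterministic $a$ with $\|a\|\le1$,*
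$$\langle Ja,\hat t-t_1\rangle=D_2[a,t_1]+\tfrac12\bar\ell_3[a,t_1,t_1]+O_P(r^3)+o_P(n^{-1/2}). \tag{A8}$$
*If $z_0=0$, the term $O_P(r^3)$ can be replaced by $O_P(r^4)$.*

**Proof.** Put
$$\eta=\hat t-t_1,\qquad a_1=J^{-1}\big(D_2[a,\cdot]+\bar\ell_3[a,t_1,\cdot]\big).$$
Lemma 5 gives $\|\eta\|=O_P(r^2)+o_P(n^{-1/2})$. Up to deterministic vectors of norm $O(r)$, which vanish if $z_0=0$, we have $t_1=\mathbb P_n\xi_1$ and $a_1=\mathbb P_n\xi_2$ with $\xi_1,\xi_2$ regular. Below, $\simeq$ means equality up to $O_P(r^4)+o_P(n^{-1/2})$.

*Step 1: the envelope in the directions $a,t_1,a_1$.* Let $\mathcal U$ consist of $a$ and the projections of $t_1/(C'r)$ and $a_1/(C'r)$ onto the unit ball. For a large constant $C'$, the projections are inactive with probability arbitrarily close to one. Put $F=F_{\mathcal U}$.

Deleting the $i$th summand from both averages makes the list independent of $X_i$. Since $e_{j,v}$ is $\|\bar T_j\|$-Lipschitz in $v$, this deletion changes $F(X_i)$ by at most
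$$\frac C{nr}\max_j\|\bar T_j(X_i)\|\,\big(\|\xi_1(X_i)\|+\|\xi_2(X_i)\|\big).$$
Every $L^m$ norm of this quantity is $O(d/(nr))=O(r)$. Thus all moments of $F(X_i)$ are bounded. It follows that $\mathbb P_nF^m=O_P(1)$ for each $m$, and that $\max_iF(X_i)=O_P(n^{1/8})$.

Let $F'$ be the envelope obtained by adding $\eta/\|\eta\|$ to $\mathcal U$. By Lemma 4, $\mathbb P_nF'^2=O_P(1)$.

*Step 2: reduction to the gradient at $t_1$.* On the segment from $t_1$ to $\hat t$, Lemma 3 bounds $|\mathbb P_n\nabla^3\ell[a,\eta,\eta]|$ by $C\|\eta\|^2\,\mathbb P_n(F+\|\eta\|F')F'^2$. Splitting at $F'=b$ and using Lemma 4, the last average is
$$O_P\Big\{1+(n^{1/8}+\|\eta\|\bar b)\frac{\bar b^2\log n}n\Big\}=O_P(1),$$
because $\bar b=O(n^{3/8})$ and $\|\eta\|=O_P(n^{-1/4})$. Hence
$$\langle a,\mathcal S(\hat t)-\mathcal S(t_1)\rangle\simeq\mathbb P_n\nabla^2\ell(t_1)[a,\eta].$$

Expand the right side to first order in $t_1$. By Lemma 3, the remainder is at most $Cr^2\|\eta\|\mathbb P_nF^3F'=O_P(r^2\|\eta\|)$. By Lemma 5, $D_3[a,t_1,\eta]$ has the same order. The definition of $a_1$ now gives
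$$\langle a,\mathcal S(\hat t)-\mathcal S(t_1)\rangle\simeq-\langle Ja,\eta\rangle+\langle Ja_1,\eta\rangle .$$
Lemma 5 also gives $\langle a_1,\mathcal S(\hat t)-\mathcal S(t_1)\rangle\simeq-\langle Ja_1,\eta\rangle$. Adding the two relations yields
$$\langle Ja,\eta\rangle\simeq\langle a+a_1,\ \mathcal S(t_1)-z_0\rangle. \tag{A9}$$

*Step 3: expansion at zero.* Expand the $a$-part of (A9) to third order in $t_1$, and the $a_1$-part to second order. The Taylor remainders are at most $Cr^4\mathbb P_nF^5=O_P(r^4)$. By Lemma 6, $D_4[a,t_1,t_1,t_1]$ and $D_3[a_1,t_1,t_1]$ are also $O_P(r^4)$. Since $\mathbb P_ns-z_0=Jt_1$, we obtain
$$\langle Ja,\eta\rangle\simeq D_2[a,t_1]+\tfrac12\bar\ell_3[a,t_1,t_1]+\mathcal Q,$$
where
$$\mathcal Q=\tfrac12D_3[a,t_1,t_1]+\tfrac16\bar\ell_4[a,t_1,t_1,t_1]+D_2[a_1,t_1]+\tfrac12\bar\ell_3[a_1,t_1,t_1].$$

In all cases, $\mathcal Q=O_P(r^3)$. If $z_0=0$, each of its four terms has the form in Lemma 6 with $k=2$. For the second term, for example, take $\Xi=\bar\ell_4[a,\xi_1,\cdot,\cdot]$. Then $\mathcal Q=O_P(r^4+r^2/\sqrt n)\simeq0$. ∎

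### Appendix D.3. Cancellation in the Bias

Since $\Lambda\to0$, Appendix C.3 gives $\|\hat t\|=O_P(r)$ and $\mathcal S(\hat t)=o_P(n^{-1/2})$. Lemma 7 applies with $z_0=0$.

Use Lemma 6 with $k=1$, $\xi_1=J^{-1}s$ and $\Xi=(\ell_2-\bar\ell_2)[a,\cdot]+\frac12\bar\ell_3[a,\xi_1,\cdot]$. For $t_1=J^{-1}\mathbb P_ns$, it gives
$$D_2[a,t_1]+\tfrac12\bar\ell_3[a,t_1,t_1]=\kappa(a)/n+O_P(r/\sqrt n),\qquad\kappa(a)=E\,\Xi[\xi_1].$$
This proves the expansion in (3). The coefficient $\kappa(a)$ is the classical Cox–Snell bias term [21], and it remains to bound it.

Let $\Delta=\sum_{k,l}(J^{-1})_{kl}\partial_k\partial_l$, evaluated at $t=0$. Differentiating $\int g_{\theta_0+t}=1$ three times, and writing subscripts for derivatives at zero, gives
$$E(\ell_{akl}+\ell_{ak}\ell_l+\ell_{al}\ell_k)=-E\,\ell_a(\ell_{kl}+\ell_k\ell_l).$$
Contracting with $J^{-1}/2$ yields
$$\kappa(a)=-\frac12\int\langle a,s\rangle\,\Delta g_{\theta_0+t}=-\frac12\sum_j\pi_jE_j[\langle a,s\rangle Y_j], \tag{A10}$$
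where
$$Y_j=\Delta e^{\varphi_j}=\langle\nabla\varphi_j,J^{-1}\nabla\varphi_j\rangle+\Delta\varphi_j .$$

The two terms of $Y_j$ have means of order $d$. These means cancel, because $E_je^{\varphi_j}=1+w_j/\pi_j$ is affine in $t$ and so $E_jY_j=0$. By the Cauchy–Schwarz inequality, it suffices to show that each term has standard deviation $O(d/\sqrt{pq})$ under $f_j$.

The gradient $\nabla\varphi_j$ is an affine function of $T_j$ with bounded coefficients. The Gaussian Poincaré inequality and (A6) bound the variance of the first term by
$$C\,E_j\Big(1+\frac{\|Z\|^2}{p\wedge q}\Big)(1+\|T_j\|^2)\le Cd\,\frac{p\vee q}{p\wedge q}\le\frac{Cd^2}{pq}.$$

By (A4), the random part of the second term is
$$\langle\Delta(AN)+\Delta(NB),Z\rangle-\tfrac12\langle\Delta(B\otimes A),zz^T-I\rangle .$$
Since $J^{-1}$ is bounded, a scalar bilinear form $\phi$ between two parameter blocks satisfies $|\Delta\phi|\le C\sqrt{\operatorname{rank}\phi}\,\|\phi\|_F$, in orthonormal coordinates of $\mathcal H$.

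Let $\|Y\|_F=1$. The form $\langle Y,AN\rangle$ has rank at most $pq$ and squared Frobenius norm at most $2p/q$. Thus $\|\Delta(AN)\|_F\le Cp$, and similarly $\|\Delta(NB)\|_F\le Cq$. The form $\langle Y,B\otimes A\rangle$ has rank at most $(p\wedge q)^2$ and squared Frobenius norm at most $4/(pq)$. Thus $\|\Delta(B\otimes A)\|_F\le C$. The second term therefore has standard deviation $O(p+q)=O(d/\sqrt{pq})$, which completes the proof of (3).

Finally, take $a=J^{-1}u/\|J^{-1}u\|$. The variable $\langle a,s\rangle$ has variance bounded below and a bounded fourth moment. Lyapunov's theorem and (3) give (4). ∎
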